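# Exponential Error Growth of Network Basis Pursuit Denoising on Gaussian Data: A Sharp Threshold at Cycle Length 2 log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network basis pursuit denoising (NBPDN), every node solves an $\ell_1$ problem with a penalty that pulls its estimate towards those of its neighbors. When the sparsity weight $\lambda$ is below $1/2$, the known error bound grows exponentially with the number of iterations. We show that, for the $\ell_1$ penalty, exponential growth really occurs, and does so for independent Gaussian matrices with probability tending to one. We consider networks of $n$ cyclically connected layers and derive an asymptotically exact recursion for the error. If $n/\log N$ tends to a limit above $2$, where $N$ is the signal dimension, then for every $\lambda<1/2$ the error at every node grows exponentially through any $N^{o(1)}$ iterations. The constant $2$ is sharp and does not depend on the degree or the averaging weights. For equal weights we find the exact growth rate.

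## I. Introduction

Exchanging estimates is an inexpensive way to learn a sparse signal over a network. Zaki, Chatterjee, Mitra and Rasmussen [1] proposed doing this with a modified basis pursuit denoising (BPDN) problem at each node. Their algorithm NBPDN-1 puts weight $\lambda$ on the $\ell_1$ norm of the estimate, and weight $1-\lambda$ on its $\ell_1$ distance from the neighbors' average.

They give two guarantees under the restricted isometry property (RIP). For $\lambda>1/2$, the error is bounded uniformly in the iteration number $k$ [1, Theorem 1]. For general $\lambda$, the bound contains a factor $(c_2^k-1)/(c_2-1)$ with $c_2\ge2(1-\lambda)$ [1, Theorem 3]. Their simulations use $\lambda=0.1$ and converge quickly. One may therefore expect that the exponential factor can be removed, at least for random matrices. We show that it cannot. The contributions are as follows:

- We derive a deterministic recursion for the error of NBPDN-1 on cyclic networks. Each node keeps the same Gaussian matrix and observation throughout the run.
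- Above cycle length $2\log N$, the error grows as $\exp(\Omega(k/\log N))$. This can happen with arbitrarily small RIP constants, arbitrarily high signal-to-noise ratio, and any fixed degree.
- Below that length, a small initial error stays small for any fixed number of trips around the cycle.

### A. System Model

There are $L$ nodes. Node $l$ observes
$$y_l=A_lx+e_l,\qquad A_l\in\mathbb R^{M\times N},\qquad \|e_l\|\le\epsilon. \tag{1}$$
By scaling we take $\epsilon=1$. Write
$$\Lambda=\log N,\qquad \alpha=\sqrt{2\Lambda/M}.$$
We let $N\to\infty$, with $\lambda\in[0,1/2)$ and the constants $\pi_0,\gamma,\sigma,\chi$ below held fixed.

**Assumption 1.** The nodes form layers $\mathcal L_0,\dots,\mathcal L_{n-1}$, indexed modulo $n$, and $n/\Lambda\to\gamma\in(0,\infty)$. Node $r$ has a weight $\pi_r\ge\pi_0>0$, and the weights in each layer sum to one. The network matrix has $h_{lr}=\pi_r$ if $r$ lies in the layer preceding that of $l$, and $h_{lr}=0$ otherwise.

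This network is strongly connected and its matrix is right stochastic. Layers of $d$ nodes give degree $d$, and $d=1$ gives the directed ring.

**Assumption 2.** The entries of all the $A_l$ are independent $\mathcal N(0,1/M)$ variables. The noise vectors are deterministic, with $\|e_l\|\to\sigma\in[0,1]$ uniformly in $l$.

Random noise independent of the matrices is covered by conditioning.

**Assumption 3.** The signal is arbitrary on a set $\mathcal T$ of $s\ge1$ indices, where $s^2\Lambda^6\le M=N^{o(1)}$. Outside $\mathcal T$ it has at most $M$ nonzero entries, each of magnitude at most $\alpha$. Moreover,
$$\sigma^2+\|x_{\mathcal T^c}\|^2\to1+\chi,\qquad\chi>0.$$

When the noise bound is tight ($\sigma=1$), this says that the signal has energy $\chi$ in entries below the usual detection threshold of one node. The constant $\chi$ may be arbitrarily small.

### B. Literature Review

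Convergence guarantees are available for distributed LASSO [2] and for distributed hard thresholding [3], [4]. Passing an estimate around a ring is the standard incremental mode of cooperation [5]. One update of NBPDN-1 is an instance of $\ell_1$-$\ell_1$ minimization with prior information [6]. Products of nearest-point maps have long been known to behave badly outside Hilbert space [7]. We know of no earlier lower bound on the iterated error of NBPDN with random matrices.

The closest result for a single step is due to Wang, Donhauser and Yang [8]. They show that minimum-$\ell_1$ interpolation of unit noise has squared error asymptotic to $1/\log(N/M)$. Lemma 2(a) is a variant of their result and uses the same comparison method [9]. Lemma 2(b) uses the inradius of a Gaussian polytope, known in compressed sensing as the quotient property [10]. Lemma 2(c) uses a leave-one-out argument, a method familiar from [11].

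Exact recursions are known for approximate message passing [12], for iterated convex programs with new samples at each step [13], and for classes of methods that reuse the data [14]. Here the effect appears only after order $\log N$ iterations, and we follow it much further. Our main step is to show that each solve selects new columns and leaves the rest of its matrix almost Gaussian.

### C. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)^t$ for transpose, and $a_{l,j}$ for column $j$ of $A_l$. Fix any horizon $K=N^{o(1)}$ with $K\ge1$.

An event holds *with high probability* (w.h.p.) if its failure probability is $O((MK)^{-4})$. We intersect $O((MK)^3)$ such events in total. All $o(1)$ terms are bounded by deterministic sequences, uniformly over nodes, columns and iterations.

Since $\log(MK)=o(\Lambda)$, an $\mathcal N(0,1/M)$ variable is $o(\alpha)$ w.h.p. The largest magnitude among $N$ such variables is at most $(1+o(1))\alpha$ w.h.p.

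**Proposition 1 (Gaussian min-max theorem [9, Theorem II.1 and (21)]).** Let $G\in\mathbb R^{M\times N'}$, $g\in\mathbb R^M$ and $\xi\in\mathbb R^{N'}$ have independent $\mathcal N(0,1/M)$ entries. For a compact set $\mathcal W$ of pairs $(b,w)$, put
$$\Phi=\min_{\mathcal W}\|b-Gw\|,\qquad \phi=\min_{\mathcal W}\Big(\big\|b-\|w\|g\big\|-\xi^tw\Big)_+.$$
Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$ for every $t$. If $b$ is fixed and $\mathcal W$ is convex, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.

To obtain this form, write the norm as a maximum over the unit ball. For variable $b$, apply the cited theorem to the variable $(w,\eta b)$ and let $\eta\to0$.

Section II recalls the algorithm and describes the main result. Section III states the theorems, Section IV concludes, and Section V contains the proofs.

## II. Network Basis Pursuit Denoising on a Cycle

### A. The Algorithm

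Given the weighted average $v$ of its neighbors' previous estimates, node $l$ solves
$$\min_z\ \lambda\|z\|_1+(1-\lambda)\|z-v\|_1\quad\text{s.t.}\quad\|y_l-A_lz\|\le1. \tag{2}$$
The initialization is BPDN, which is (2) with $v=0$.

Under Assumption 1, the estimates split into $n$ chains, one for each starting layer. We describe the chain starting at $\mathcal L_0$. Its steps are the pairs $(l,k)$ with $l\in\mathcal L_k$. The estimate $\hat x_{l,k}$ solves (2) with $v=v_k$, where
$$v_0=0,\qquad v_{k+1}=\sum_{l\in\mathcal L_k}\pi_l\hat x_{l,k}.$$
All results hold simultaneously for the $n$ chains, after relabeling the layers. They therefore cover every node at every iteration.

**Lemma 1.** Almost surely the following hold for every $v$. A feasible $z$ solves (2) if and only if there is a multiplier $u$ with
$$u=\|u\|(y_l-A_lz),\qquad a_{l,j}^tu\in\lambda\,\partial|z_j|+(1-\lambda)\,\partial|z_j-v_j|\quad\text{for all }j. \tag{3}$$
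The solution is unique, and at most $M$ indices have $|a_{l,j}^tu|=1$. The same holds if some coordinates are fixed and at least $M$ remain free, with (3) imposed on the free ones.

The proof is given in Section V.

*Main Theoretical Result:* If $\gamma>2$, there is a constant $c>0$ such that, with probability tending to one,
$$\|\hat x_{l,k}-x\|^2\ge\frac\chi2\,e^{ck/\log N}\qquad\text{for every node }l\text{ and every }k\le K. \tag{4}$$
The condition $\gamma>2$ cannot be replaced by $\gamma>\gamma_0$ for any $\gamma_0<2$.

### B. Discussions

The mechanism is informally as follows. A node receiving an infeasible estimate repairs it by adding spurious coefficients. Shrinking an inherited coefficient costs $1-2\lambda$ per unit, while a new coefficient costs $1$. However, a new column is chosen from almost $N$ candidates and is far better aligned with the residual. For every fixed $\lambda<1/2$, the inherited coefficients are therefore left alone.

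To the other nodes, each repair looks like extra noise. A small excess $X$ in squared residual produces a repair of energy about $X/(2\Lambda)$. On a ring, about $n$ repairs accumulate before a node is visited again, which gives the threshold $n=2\Lambda$.

Averaging over $d$ nodes divides the injected energy by $d$. It also removes only a fraction $1/d$ of each node's excess residual. These two effects cancel at the threshold.

## III. Theoretical Analysis

All proofs are given in Section V.

### A. One Local Solve

Let $E\subset\mathbb R^M$ be a subspace of dimension $s$. Let $P_E$ be the orthogonal projector onto it, and let $P=I-P_E$. Call a vector $a$ *regular* if
$$\big|\|a\|-1\big|\le\Lambda^{-2}\qquad\text{and}\qquad\|P_Ea\|\le4\sqrt s\,\alpha.$$
By standard Gaussian tail bounds, $N$ independent $\mathcal N(0,I/M)$ vectors are all regular with probability $1-O(N^{-3})$.

Let $J:E\to\mathbb R$ be convex, bounded below and $2\sqrt s$-Lipschitz. It will represent the cost of the coordinates in $\mathcal T$. For $r\in E^\perp$, consider
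$$\min_{q\in E,\,w}\ J(q)+\|w\|_1\quad\text{s.t.}\quad\|r-q-Gw\|\le1. \tag{5}$$
Put $\rho=\|r\|$, and define the *score* of a vector $a$ by $S(a)=a^tr/(\alpha\rho)$.

**Lemma 2.** Fix $c>0$ and suppose $\rho\ge1+c$. Let $G$ have $N'\in[N/2,N]$ independent columns $g_j\sim\mathcal N(0,I/M)$. Uniformly in $E,J,r$, w.h.p. every solution of (5) and its multiplier $u$ satisfy the following.

(a) $\|w\|^2=(1+o(1))\rho(\rho-1)/\Lambda$ and $\|P_EGw\|=o(\rho)$.

(b) $\alpha\|u\|=1+o(1)$, $\ u^tr=(1-o(1))\rho\|u\|$, and $\|P_Eu\|\le2\sqrt s$. For any regular $a$ specified in advance with $|S(a)|\le3$, we have $a^tu=S(a)+o(1)$.

(c) $\|w\|_\infty=o(\alpha\rho)$, and $S(g_j)=\operatorname{sign}(w_j)+o(1)$ whenever $w_j\ne0$.

### B. Recurrence for the Estimation Error

Define
$$\varphi(\rho)=\rho(\rho-1),\qquad\psi_l(\rho)=(1-\pi_l)\rho+\pi_l.$$
Set $F_0=\chi$, and set $F_k=0$ and $\rho_{l,k}=1$ for $k<0$. For $k\ge0$ and $l\in\mathcal L_k$, let
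$$\rho_{l,k}^2=\psi_l(\rho_{l,k-n})^2+F_k-F_{k-n},\qquad F_{k+1}=F_k+\frac1\Lambda\sum_{l\in\mathcal L_k}\pi_l^2\varphi(\rho_{l,k}). \tag{6}$$

Let $P_l$ project onto the orthogonal complement of the range of $A_{l,\mathcal T}$. The corresponding quantities in the actual run are
$$\tilde F_k=\|(v_k-x)_{\mathcal T^c}\|^2-(1-\sigma^2),\qquad\tilde\rho_{l,k}=\|P_l(y_l-A_lv_k)\|,$$
with the same conventions for $k<0$.

**Lemma 3.** Fix $c_0\in(0,1)$, and let $\tau$ be the first $k\ge0$ with $\tilde F_k-\tilde F_{k-n}<c_0\tilde F_k$. With probability tending to one, every step with $k\le K$ and $k<\tau$ satisfies
$$\tilde\rho_{l,k}^2=(1+o(1))\big[\psi_l(\tilde\rho_{l,k-n})^2+\tilde F_k-\tilde F_{k-n}\big], \tag{7}$$
$$\tilde F_{k+1}-\tilde F_k=\frac{1+o(1)}\Lambda\sum_{l\in\mathcal L_k}\pi_l^2\varphi(\tilde\rho_{l,k}), \tag{8}$$
$$\|\hat x_{l,k}-x\|^2=1-\sigma^2+(1+o(1))\tilde F_k. \tag{9}$$
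Also $1\le\tilde\rho_{l,k}^2\le C_0\tilde F_k$, where $C_0=2+2/\chi$.

**Theorem 1 (Exact recurrence).** For every fixed $C$, with probability tending to one,
$$\|\hat x_{l,k}-x\|^2=1-\sigma^2+F_k+o(1)\qquad\text{for all steps with }k\le C\Lambda.$$

The recursion depends on neither $\lambda$ nor $x_{\mathcal T}$. Since $F_k$ increases, none of these iterations improves on the initial BPDN estimate by more than $o(1)$.

### C. Bounds on the Estimation Error

**Theorem 2 (Growth above the threshold).** Let $\gamma>2$. Then (4) holds with probability tending to one, for some $c=c(\gamma,\pi_0)>0$.

Suppose in addition that every layer has $d$ nodes of weight $1/d$. Let $\omega$ be the unique positive solution of
$$\Big(1-\frac1d\Big)^2e^{-\omega\gamma}+\frac{1-e^{-\omega\gamma}}{d\,\omega}=1. \tag{10}$$
If $k\le K$ and $k/\Lambda\to\infty$, then
$$\frac\Lambda k\log\|\hat x_{l,k}-x\|^2\to\omega$$
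in probability, uniformly in $l$.

For the ring, (10) reads $\omega=1-e^{-\gamma\omega}$.

**Theorem 3 (Bound below the threshold).** Let $\gamma<2$ and $\chi<(2-\gamma)^2/(2+\gamma)$. For every fixed $C$, with probability tending to one,
$$\max_{l,\ k\le C\Lambda}\|\hat x_{l,k}-x\|^2\le1-\sigma^2+\frac{2+\gamma}{2-\gamma}\,\chi+o(1).$$

The limiting bound does not depend on $C$, so (4) fails in this range. Finally, the growth in Theorem 2 occurs well inside the hypotheses of [1].

**Corollary 1.** Fix $\delta\in(0,1)$, $\lambda<1/2$ and a degree $d$. There are exactly sparse signals, and networks of degree $d$ with $O(\log N)$ nodes, for which the following hold with probability tending to one under Gaussian matrices and Gaussian noise:

- Every $A_l$ has RIP constant at most $\delta$ at order $2\|x\|_0$, and $\|e_l\|\le\epsilon$.
- Every initial error is at most $\delta\epsilon$.
- At each iteration $k\le K$, every error is at least $c\,e^{ck/\log N}\epsilon$, for a constant $c>0$.

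The ratio $\|x\|/\epsilon$ may be arbitrarily large.

Thus no bound of the form $\mathrm{poly}(N,k)\,\epsilon$ can replace [1, Theorem 3], even for typical data. For fixed $\lambda>1/2$ and small enough $\delta$, [1, Theorem 1] bounds the error on the same data uniformly in $k$. The value $1/2$ in that theorem is therefore optimal for Gaussian matrices.

## IV. Conclusion

With $\lambda<1/2$, NBPDN-1 retains the spurious coefficients introduced by earlier nodes. On cycles longer than $2\log N$, this amplifies the error exponentially for typical Gaussian data, and averaging within layers does not move the threshold.

The results have limits. Growth is proved through $N^{o(1)}$ iterations, and the bound below the threshold through $O(\log N)$ iterations. We do not treat $\lambda=1/2$, general topologies, or $M$ proportional to $N$. In particular, the results do not conflict with the simulations in [1], which use small random networks and $N/M=5$.

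## V. Theoretical Proofs

### A. Proof of Lemma 1

Almost surely any $M$ columns are linearly independent. Hence Slater's condition holds, and (3) is the Karush–Kuhn–Tucker condition.

Each coordinate cost is piecewise linear, with slopes in $\{\pm1,\pm(1-2\lambda)\}$. Almost surely there is no $u$ for which $M+1$ of the numbers $a_{l,j}^tu$ lie in this set. Indeed, $M$ such equations determine a nonzero $u$, and a further equation then has probability zero.

All solutions satisfy (3) with the same $u$. If $u=0$, the free coordinates equal those of $v$. Otherwise (3) determines the residual, and it determines $z_j$ unless $a_{l,j}^tu$ is a slope. At most $M$ coordinates remain, and linear independence determines them. ∎

### B. Proof of Lemma 2

Divide $r,q,w$ and the objective by $\rho$. Then $\|r\|=1$ and the constraint radius is $\varepsilon=1/\rho$. The multiplier and the Lipschitz constant are unchanged. The number $\nu=1-\varepsilon$ is bounded away from zero. We may assume $J(0)=0$.

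We prove (a) and (b) with failure probability $O(N^{-3})$, allowing $N'\ge N/3$.

*Part (a).* Let $Z$ be standard normal, and choose $h$ with $N'\,\mathbb P(|Z|>h)=\nu M$. Then $h^2=(2+o(1))\Lambda$, so $\beta=h/\sqrt M$ equals $(1+o(1))\alpha$. With $\xi$ as in Proposition 1, put
$$p_j=\operatorname{sign}(\xi_j)(|\xi_j|-\beta)_+.$$
The Gaussian tail estimate $\mathbb E(|Z|-h)_+^2\sim2h^{-2}\,\mathbb P(|Z|>h)$ gives
$$m^2:=\mathbb E\|p\|^2=(1+o(1))\nu/\Lambda.$$
Gaussian integration by parts gives $\mathbb E\,\xi^tp=\nu$. Also $\xi^tp=\|p\|^2+\beta\|p\|_1$.

With probability $1-e^{-\Omega(\Lambda^2)}$,
$$\|p\|=m+O(\Lambda^{-2}),\qquad\beta\|p\|_1=\nu-m^2+O(\Lambda^{-2}), \tag{11}$$
$$\|r-q-tg\|=(1+O(\Lambda^{-2}))\sqrt{1+\|q\|^2+t^2}\quad\text{for all }q\in E,\ t\in\mathbb R. \tag{12}$$
For the first and third estimates, use $M\ge\Lambda^6$ and Gaussian concentration of $\|p\|$, of $\|g\|$, and of the norm of the projection of $g$ onto $E+\mathbb Rr$. For the second, $M\beta\|p\|_1$ is a sum of independent copies of $h(|Z|-h)_+$. Each exceeds $t$ with probability at most $(\nu M/N')e^{-t}$. Their $i$th moments therefore sum to at most $i!\,M$, and Bernstein's inequality applies.

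Set $\eta=\Lambda^{-3/2}$ and $B=\nu-m^2/2+2\eta$. By (11) and (12), the vector $w=\big(1+(m^2/2+\eta)/\nu\big)p$ satisfies
$$\beta\|w\|_1=B-\eta+O(\Lambda^{-2}),\qquad\big\|r-\|w\|g\big\|-\xi^tw=\varepsilon-\eta+O(\Lambda^{-2}).$$
By the second part of Proposition 1, the problem has a feasible point with $q=0$ and $\beta\|w\|_1\le B$. Since $2\sqrt s\,\beta\le\Lambda^{-2}$, every solution then satisfies
$$R_1:=B+\Lambda^{-2}\|q\|-\beta\|w\|_1\ge0.$$

For any pair $(q,w)$, put
$$V=(1,\|q\|,\|w\|),\qquad V_0=(\sqrt{1-m^2},0,m),\qquad R_2=\|V\|-V^tV_0\ge0.$$
Using (11), (12) and $\xi^tw\le\beta\|w\|_1+\|p\|\|w\|$, we obtain
$$\begin{aligned}\big\|r-q-\|w\|g\big\|-\xi^tw&\ge\|V\|-m\|w\|-\beta\|w\|_1-O(\Lambda^{-2})\|V\|\\&\ge\varepsilon+R_1+R_2-3\eta\|V\|.\end{aligned}$$
On the closed set where $R_1\ge0$ and $R_1+R_2\ge4\eta\|V\|$, this is at least $\varepsilon+\eta$. Apply the first part of Proposition 1 to the intersections of that set with increasing balls. The probability bound is uniform in the radius, so with the required probability the set contains no feasible pair.

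Every solution thus has $R_1+R_2<4\eta\|V\|$. Since $\|V/\|V\|-V_0\|^2=2R_2/\|V\|$, it follows that
$$\|q\|=O(\Lambda^{-3/4}),\qquad\|w\|=m+O(\Lambda^{-3/4}),\qquad\alpha\|w\|_1=\nu+o(1). \tag{13}$$
As $m$ is of order $\Lambda^{-1/2}$, this proves the first claim of (a).

*Part (b).* Choose $h'$ with $N'\,\mathbb P(|Z|>h')=M^2$, so that $h'/\sqrt M=(1+o(1))\alpha$. A fixed unit vector $z$ has $\|G^tz\|_\infty\le h'/\sqrt M$ with probability at most $e^{-M^2}$. Take a union bound over a $1/M$-net of the sphere with at most $(3M)^M$ points. Since all columns have norm at most $2$, this gives
$$\|G^tz\|_\infty\ge(1-o(1))\alpha\|z\|\quad\text{for all }z.$$

The multiplier satisfies
$$G^tu\in\partial\|w\|_1,\qquad P_Eu\in\partial J(q),\qquad r-q-Gw=\varepsilon u/\|u\|.$$
Because $w\ne0$, it is nonzero and unique. These conditions give $\alpha\|u\|\le1+o(1)$ and $\|P_Eu\|\le2\sqrt s$. By (13),
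$$\alpha(u^tr-\varepsilon\|u\|)=\alpha\|w\|_1+\alpha u^tq=1-\varepsilon+o(1).$$
Since $1-\varepsilon$ is bounded away from zero, both $\alpha\|u\|$ and $u^tr/\|u\|$ tend to $1$. Also $P_EGw=-q-\varepsilon P_Eu/\|u\|$ has norm $o(1)$, which completes (a).

Write $u=(u^tr)r+P_Eu+u^\perp$. Then $\|u^\perp\|=o(1/\alpha)$. The law of $G$ is invariant under orthogonal maps that fix $E$ and $r$ pointwise. Hence the direction of $u^\perp$ is uniform in a space of dimension $M-s-1$.

For a fixed regular $a$, it follows that $|a^tu^\perp|\le4\alpha\|u^\perp\|=o(1)$, except with probability $O(N^{-3})$. Finally, every regular $a$ satisfies
$$|a^tP_Eu|\le8s\alpha=o(1). \tag{14}$$
This proves (b).

*Part (c).* W.h.p. all columns are regular and satisfy $|S(g_j)|\le1+o(1)$. Condition on one such column $g_j$. Let $\Psi(t)$ be the optimal value when column $j$ is removed and $r$ is replaced by $r-tg_j$. Let $u(t)$ be the corresponding multiplier.

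The function $\Psi$ is convex, $-g_j^tu(t)\in\partial\Psi(t)$, and $w_j$ minimizes $|t|+\Psi(t)$. Consequently, for $t\ge0$,
$$w_j>t\quad\Longrightarrow\quad g_j^tu(t)\ge1. \tag{15}$$

Absorb $tP_Eg_j$ into a translation of $J$. The reduced problem then has the form (5), with a matrix independent of $g_j$. For any deterministic $t\in[0,\alpha]$, part (b) gives
$$g_j^tu(t)=S(g_j)-t/\alpha+o(1)$$
with failure probability $O(N^{-3})$.

Taking $t=0$ in (15) shows that $w_j>0$ implies $S(g_j)\ge1-o(1)$. Taking $t/\alpha\to0$ slowly enough gives $g_j^tu(t)<1$, and hence $w_j\le t$. Negative coefficients are symmetric. A union bound over $j$ finishes the proof. ∎

### C. Proof of Lemma 3

*Step 1: A restricted run.* At iteration $k$, call an index *fresh* if it lies outside $\mathcal T\cup\operatorname{supp}(x)$ and is zero in all earlier estimates of the chain. Call the other indices outside $\mathcal T$ *old*.

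Consider the run in which (2) has the extra constraints $z_j=v_{k,j}$ for old $j$. Outside $\mathcal T$, its output is $v_k+w_{l,k}$, where $w_{l,k}$ is supported on at most $M$ fresh indices. There are therefore $O(MK)$ old indices.

W.h.p. every $A_{l,\mathcal T}$ has smallest singular value at least $1/2$, and its range $E$ satisfies $\|P_Ee_l\|=o(1)$. Substitute
$$r=P_l(y_l-A_lv_k),\qquad q=A_{l,\mathcal T}(z-v_k)_{\mathcal T}-P_E(y_l-A_lv_k).$$
The restricted step then takes the form (5), with the fresh columns as its matrix.

We prove the estimates below for the restricted run by induction on $k$, stopping at the first failure. We also verify (3) at all old indices. By Lemma 1, the restricted run is then the actual run.

*Step 2: The unrevealed columns.* Initially reveal all the $A_{l,\mathcal T}$. At a step of node $l$, reveal its old columns, then the support of $w_{l,k}$ and its columns on that support. All inductive assertions depend only on revealed data.

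Fix a nonempty set $\mathcal S$ of fresh indices. By Lemma 1, $\operatorname{supp}(w_{l,k})=\mathcal S$ holds exactly when two conditions are met:

- The problem using only the fresh columns in $\mathcal S$ has support $\mathcal S$.
- Its multiplier $u$ satisfies $|a_{l,j}^tu|\le1$ for every other fresh $j$.

The first condition and $u$ do not involve the other fresh columns. By induction, the unrevealed columns are therefore conditionally independent, within and across nodes. At node $l$, each has the law $\mathcal N(0,I/M)$ conditioned on
$$\mathcal P_l=\{a:\ |a^tu'|\le1\text{ for all earlier multipliers }u'\text{ of node }l\text{ in this chain}\}.$$
Earlier multipliers satisfy $\alpha\|u'\|=1+o(1)$. Thus the complement of $\mathcal P_l$ has Gaussian measure at most $N^{-1+o(1)}$.

For the current step, we may generate the unrevealed columns as follows. Draw independent Gaussian vectors $g_j$, and replace each one outside $\mathcal P_l$ by an independent draw from the conditioned law. Since there are only $N^{o(1)}$ old indices, w.h.p. no old column is replaced.

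*Step 3: The residual.* Write $\rho=\|r\|$, and mark quantities from the previous visit $(l,k-n)$ by a minus sign. We have $r=\bar r-P_lA_l\Delta$, where vectors restricted to $\mathcal T^c$ are extended by zero and:

- At a first visit, $\bar r=P_le_l$ and $\Delta=(v_k-x)_{\mathcal T^c}$.
- At a later visit,
$$\bar r=(1-\pi_l)r^-+\pi_l\frac{P_lu^-}{\|u^-\|},\qquad\Delta=(v_k-v_{k-n})_{\mathcal T^c}-\pi_lw^-. \tag{16}$$

By induction, earlier increments have disjoint supports. Hence $\Delta$ is supported precisely on the old columns not yet revealed at node $l$. Under the coupling, $A_l\Delta=\sum_j\Delta_jg_j$. This vector has conditional law $\mathcal N(0,\|\Delta\|^2I/M)$, so w.h.p.
$$\rho^2=(1+o(1))(\|\bar r\|^2+\|\Delta\|^2),\qquad\|P_EA_l\Delta\|=o(\rho). \tag{17}$$
For each previously known vector $a$ of norm at most $2$, w.h.p. we also have
$$a^tr=a^t\bar r+o(\alpha\rho). \tag{18}$$

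At a first visit, (17) gives $\rho^2=(1+o(1))(1+\tilde F_k)$. At a later visit, Lemma 2 at the previous visit gives
$$\|\bar r\|=(1+o(1))\psi_l(\rho^-),\qquad\|\Delta\|^2=\tilde F_k-\tilde F_{k-n}-O(\tilde F_k/\Lambda).$$
This proves (7).

Now use $k<\tau$ and $\tilde F_k\ge\chi-o(1)$. By (7), $\rho$ exceeds $1$ by a fixed margin, and $\rho^2\ge c_0\tilde F_k/2$. The bound $\rho^2\le C_0\tilde F_k$ is immediate at a first visit. At later visits it follows from
$$\rho^2\le(1+o(1))\big[C_0\tilde F_k-(C_0-1)(\tilde F_k-\tilde F_{k-n})\big]\le C_0\tilde F_k.$$
At later visits, (7) and $\psi_l(\rho^-)^2\le C_0\tilde F_k$ also give a fixed $c_1>0$ with
$$\kappa:=\psi_l(\rho^-)/\rho\le1-c_1. \tag{19}$$

*Step 4: The local solve.* Apply Lemma 2 to the Gaussian vectors $g_j$ at fresh indices, using the old columns as test vectors in (b). Their scores are bounded in Step 5, which does not use the present solve for that purpose. We show that the replacements of Step 2 do not change the solution.

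Let $\hat r=r/\rho$, and let $\hat u'$ be the direction of an earlier multiplier of this node. By (18) and (19), $|\hat r^t\hat u'|\le1-c_1/2$.

Suppose a selected column $g_j$ violates $|g_j^tu'|\le1$. By Lemma 2(c), one choice of sign gives
$$|g_j^t(\hat r\pm\hat u')|\ge(2-o(1))\alpha,\qquad\text{while}\quad\|\hat r\pm\hat u'\|^2\le4-c_1.$$
For a given $j$ and $u'$, this has probability at most $N^{-4/(4-c_1)+o(1)}$. A union bound shows that w.h.p. no selected column is replaced.

The expected number of replacements is at most $N^{o(1)}$. Each is drawn independently of the new multiplier $u$, and violates $|a^tu|\le1$ with probability at most $N^{-1+o(1)}$. So w.h.p. the optimality conditions persist, and Lemma 2 describes the restricted step with the actual columns.

The supports chosen by the nodes of one layer are conditionally independent. Each has size at most $M$ and a law invariant under permutations of the fresh indices. They are therefore disjoint, except with probability $O(M^2/N)$. It follows that
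$$\tilde F_{k+1}-\tilde F_k=\sum_{l\in\mathcal L_k}\pi_l^2\|w_{l,k}\|^2,$$
and Lemma 2(a) gives (8).

*Step 5: Old coordinates do not move.* For a newly revealed old column, $r+\Delta_jP_lg_j$ is independent of $g_j$. Hence w.h.p.
$$S(g_j)=-\frac{\Delta_j}{\alpha\rho}+o(1).$$
If another node introduced $j$, then $|\Delta_j|=o(\alpha\tilde F_k^{1/2})=o(\alpha\rho)$ by Lemma 2(c). If $j\in\operatorname{supp}(x)\setminus\mathcal T$, then $|\Delta_j|\le\alpha$.

Thus, when node $l$ first reveals a column outside $\mathcal T$, its score is:

- $o(1)$, if another node introduced the index;
- bounded in magnitude by a fixed constant below $1$, if the index belongs to the signal;
- $\operatorname{sign}(w_j)+o(1)$, if node $l$ itself introduces the index.

Now take a column $a$ revealed at an earlier visit. By Lemma 2(b), (c) and (14), $a^tP_lu^-=S^-(a)+o(1)$. Equations (16) and (18) then give
$$S(a)=\kappa S^-(a)+o(1).$$
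By (19), the errors from successive visits are bounded by a geometric series, so their total is still $o(1)$. At every later visit, the score is therefore its initial value times a factor in $[0,1-c_1]$, plus $o(1)$.

By Lemma 2(b), $a_{l,j}^tu=S(a_{l,j})+o(1)$ for old $j$. For signal indices we have $v_{k,j}=0$ and $|a_{l,j}^tu|<1$, as (3) requires. For the other old indices, $v_{k,j}$ has the sign of the increment that introduced it, and
$$\operatorname{sign}(v_{k,j})\,a_{l,j}^tu\in[-o(1),\,1-c_1+o(1)]\subset[2\lambda-1,\,1].$$
The inclusion holds because $\lambda<1/2$, and it is exactly condition (3) at $z_j=v_{k,j}\ne0$. So the restricted step solves (2).

*Step 6: The full error.* Outside $\mathcal T$, the squared error is $1-\sigma^2+\tilde F_k+\|w_{l,k}\|^2$. The last term is $O(\tilde F_k/\Lambda)$. On $\mathcal T$,
$$A_{l,\mathcal T}(\hat x_{l,k}-x)_{\mathcal T}=P_E\Big(e_l-\frac u{\|u\|}-A_l(\hat x_{l,k}-x)_{\mathcal T^c}\Big).$$
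The first two terms contribute $o(1)$.

The vector $(\hat x_{l,k}-x)_{\mathcal T^c}$ is a sum, over the visits to $l$, of the vectors $\Delta$ and $w$ with coefficients at most one. By (17) and Lemma 2(a), its contribution is
$$o(1)\sum_{i\ge0}\tilde F_{k-in}^{1/2}=o(\tilde F_k^{1/2}).$$
Here we used $\tilde F_{j-n}\le(1-c_0)\tilde F_j$ for $j<\tau$. This proves (9).

A union bound over columns, steps and chains completes the proof. ∎

### D. Proof of Theorem 1

For $\rho\ge1$, put $X(\rho)=\rho^2-1$ and $Y_l(\rho)=\psi_l(\rho)^2-1$. Direct calculation gives
$$\varphi\le X\le2\varphi,\qquad Y_l=(1-\pi_l)^2\varphi+(1-\pi_l^2)(\rho-1),\qquad X-Y_l=2\pi_l\varphi-\pi_l^2(\rho-1)^2. \tag{20}$$
Also $0\le Y_l\le X$, and both $Y_l$ and $\varphi$ are $1$-Lipschitz as functions of $X$.

Induction in (6) gives $X(\rho_{l,k})\le F_k$. Hence $F_k\le\chi e^{k/\Lambda}$.

Let $I_k=F_k-F_{k-n}$. For $0\le k<n$ we have $I_k\ge\chi$. For $k\ge n$, (6) and (20) give
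$$I_k\ge\frac{\pi_0}{2\Lambda}\sum_{j=k-n}^{k-1}I_j.$$
Keep only the older half of this sum and iterate a bounded number of times. This bounds $I_k$ below by a positive constant for $k\le C\Lambda$. We can therefore choose $c_0>0$ with $I_k\ge2c_0F_k$ throughout this range.

Apply Lemma 3 with $K=\lceil C\Lambda\rceil$, and put $D_k=\max_{j\le k}|\tilde F_j-F_j|$. Each node is visited a bounded number of times. For $k<\tau$, comparing (6) with (7) therefore gives
$$|\tilde\rho_{l,k}^2-\rho_{l,k}^2|\le O(D_k)+o(1).$$
Then (8) gives $D_{k+1}\le(1+O(1/\Lambda))D_k+o(1/\Lambda)$.

Since $D_0=o(1)$, we get $D_k=o(1)$ for $k\le\min(\tau,C\Lambda)$. The choice of $c_0$ now forces $\tau>C\Lambda$, and (9) proves the theorem. ∎

### E. Proof of Theorem 2

Since $\gamma>2$, we can fix $\theta\in(0,\pi_0/3)$ so small that
$$(1-e^{-\theta\gamma})(1-2\theta/\pi_0)>2\theta. \tag{21}$$
Apply Lemma 3 with $c_0=(1-e^{-\theta\gamma})/2$. We show by induction on $k\le K$ that $k<\tau$ and
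$$\pi_l\varphi(\tilde\rho_{l,k})\ge\theta\tilde F_k\qquad(l\in\mathcal L_k). \tag{22}$$

By the induction hypothesis and (8),
$$\tilde F_{j+1}\ge\Big(1+\frac{\theta-o(1)}\Lambda\Big)\tilde F_j\qquad(0\le j<k). \tag{23}$$
Hence $f:=\tilde F_{k-n}/\tilde F_k\le e^{-\theta\gamma}+o(1)$, and so $k<\tau$.

If $k<n$, then $X(\tilde\rho_{l,k})=(1+o(1))\tilde F_k$. In this case (22) follows from $\varphi\ge X/2$.

Let $k\ge n$, and suppose (22) fails at node $l$. Write $\rho=\tilde\rho_{l,k}$ and $\rho^-=\tilde\rho_{l,k-n}$. The induction hypothesis gives $\varphi(\rho^-)\ge f\varphi(\rho)$. Since $\varphi$ is increasing and convex with $\varphi(1)=0$, we also have $\rho^--1\ge f(\rho-1)$. By (20), $Y_l(\rho^-)\ge fY_l(\rho)$. Therefore (7) and (20) yield
$$\begin{aligned}(1-f-o(1))\tilde F_k&\le X(\rho)-fY_l(\rho)\\&\le\big(2\pi_l+2(1-f)\big)\varphi(\rho)\\&\le\big(2\theta+2\theta(1-f)/\pi_0\big)\tilde F_k.\end{aligned}$$
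This contradicts (21) for large $N$, and the induction is complete. Now (23) and (9) give (4) with $c=\theta/2$.

For equal weights, the left side of (10) decreases from $(1-1/d)^2+\gamma/d>1$ to $0$. Thus $\omega$ exists and is unique. Fix $0<\omega_-<\omega<\omega_+$ and a small $\zeta>0$.

By (22) and (23), all the $\tilde\rho_{l,k}$ exceed any prescribed constant once $k\ge C\Lambda$, for a suitable fixed $C$. For $k\ge C\Lambda+n$, equations (7) and (8) then show that $\tilde\rho_{l,k}^2$ is within a factor $1\pm\zeta$ of
$$\Big(1-\frac1d\Big)^2\tilde\rho_{l,k-n}^2+\frac1{d^2\Lambda}\sum_{j=k-n}^{k-1}\sum_{r\in\mathcal L_j}\tilde\rho_{r,j}^2.$$

This expression is linear in the earlier squared residuals, with nonnegative coefficients. Substituting $e^{\omega_\pm j/\Lambda}$ for them gives $e^{\omega_\pm k/\Lambda}$ times the left side of (10) at $\omega_\pm$, up to a factor $1+o(1)$. On the starting interval $[C\Lambda,C\Lambda+n]$, the squared residuals lie between $1$ and a constant. For small enough $\zeta$, induction gives constants $c',C'>0$ with
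$$c'e^{\omega_-k/\Lambda}\le\tilde\rho_{l,k}^2\le C'e^{\omega_+k/\Lambda}.$$
By Lemma 3 and (22), the squared error is within constant factors of $\tilde\rho_{l,k}^2$. Letting $\omega_\pm\to\omega$ finishes the proof. ∎

### F. Proof of Theorem 3

By Theorem 1, it suffices to bound $F_k$. Put $\mu=1+\gamma/2$, and suppose $F_k\le2-\gamma$. Every step up to iteration $k$ then has $\rho-1\le X/2\le1-\gamma/2$. By (20), $X-Y_l\ge\mu\pi_l\varphi$ at these steps.

For $j\le k$ and $l\in\mathcal L_j$, telescoping the first equation of (6) gives
$$F_j\ge\sum_{i\ge0}(X-Y_l)(\rho_{l,j-in}).$$
Multiply by $\pi_l$, and sum over $l\in\mathcal L_j$ and $k-n<j\le k$. Each step up to iteration $k$ appears once, so
$$nF_k\ge\mu\sum_{j=0}^k\sum_{l\in\mathcal L_j}\pi_l^2\varphi(\rho_{l,j})=\mu\Lambda(F_{k+1}-\chi).$$
Induction now gives
$$F_k\le\frac\chi{1-n/(\mu\Lambda)}=\frac{2+\gamma}{2-\gamma}\chi+o(1).$$
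By the hypothesis on $\chi$, this is below $2-\gamma$ for large $N$. The induction therefore continues for all $k$. ∎

### G. Proof of Corollary 1

Take $M=\lceil\Lambda^6\rceil$, $s=1$, and $n=\lceil3\Lambda\rceil$ layers of $d$ equally weighted nodes. Give the noise entries variance $(1-M^{-1/4})/M$. With probability tending to one, every $\|e_l\|^2$ lies in $[1-2M^{-1/4},1]$, so Assumption 2 holds with $\sigma=1$.

Let $x$ have one arbitrarily large entry and $\lceil\chi/\alpha^2\rceil$ further entries equal to $\alpha$. Then $\|x\|_0=(1+o(1))\chi M/(2\Lambda)$.

For an absolute constant $C$, a Gaussian matrix has RIP constant at most $\delta$ at order $s'$, with probability at least $1-\zeta$, whenever
$$M\ge C\delta^{-2}\big(s'\log(eN/s')+\log(2/\zeta)\big)$$
[15, Theorem 9.2]. Take $s'=2\|x\|_0$, $\zeta=1/N$, and $\chi$ a sufficiently small multiple of $\delta^2$. A union bound over the nodes gives the first claim. Theorem 1 at $k=0$ gives the second, and Theorem 2 gives the third. ∎

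## References

[1] A. Zaki, S. Chatterjee, P. P. Mitra and L. K. Rasmussen, "Locally convex sparse learning over networks," arXiv:1804.00130, 2018.

[2] G. Mateos, J. A. Bazerque and G. B. Giannakis, "Distributed sparse linear regression," *IEEE Trans. Signal Process.*, 2010.

[3] S. Patterson, Y. C. Eldar and I. Keidar, "Distributed compressed sensing for static and time-varying networks," *IEEE Trans. Signal Process.*, 2014.

[4] S. Mukhopadhyay and M. Chakraborty, "Deterministic and randomized diffusion based iterative generalized hard thresholding (DiFIGHT) for distributed recovery of sparse signals," *IEEE Trans. Signal Inf. Process. Netw.*, 2022.

[5] C. G. Lopes and A. H. Sayed, "Incremental adaptive strategies over distributed networks," *IEEE Trans. Signal Process.*, 2007.

[6] J. F. C. Mota, N. Deligiannis and M. R. D. Rodrigues, "Compressed sensing with prior information: Strategies, geometry, and bounds," *IEEE Trans. Inf. Theory*, 2017.

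[7] W. J. Stiles, "Closest-point maps and their products," *Nieuw Arch. Wisk.*, 1965.

[8] G. Wang, K. Donhauser and F. Yang, "Tight bounds for minimum $\ell_1$-norm interpolation of noisy data," *AISTATS*, 2022.

[9] C. Thrampoulidis, S. Oymak and B. Hassibi, "The Gaussian min-max theorem in the presence of convexity," arXiv:1408.4837. This work builds on results of Y. Gordon and M. Stojnic.

[10] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, 2010.

[11] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci.*, 2013.

[12] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[13] K. A. Chandrasekher, A. Pananjady and C. Thrampoulidis, "Sharp global convergence guarantees for iterative nonconvex optimization with random data," *Ann. Statist.*, 2023.

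[14] M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand, "State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees," preprint, 2025.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
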